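\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\hS}{\hat\Sigma}
\newcommand{\hG}{\hat G}

\title{The Price of Positive Semidefiniteness in Genetic Covariance Estimation: Minimax Rates and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Multivariate genetic analyses usually start from a positive semidefinite (PSD) estimate of the genetic covariance matrix, which is then plugged into quantities such as the genetic $R^2$ of a predictor. For one trait, forcing a variance estimate to be nonnegative costs nothing. We show that for many traits the constraint has a cost that no estimator can avoid. With $q$ traits and effective sample size $N$, the unconstrained moment estimator recovers the genetic variance of any prespecified combination of traits at rate $N^{-1/2}$. For combinations of $s\ge2$ traits, the minimax rate among all PSD estimators is $\min\{1,\sqrt{s\log(eq/s)/N}\}$. As a result, scoring one predictor on held-out data through a PSD matrix requires a sample larger by a factor of order $s\log(eq/s)$. We also locate the point at which the constraint starts to matter. For general designs with low heritability or weak relatedness, consistent PSD estimation is possible for $q<z^2/2$ and impossible for $q>z^2/2$, where $z$ is a single trait's genetic variance divided by its standard error. For balanced designs, at any heritability, it is impossible as soon as a positive fraction of the spectrum of the unbiased estimate lies strictly below zero.
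\end{abstract}

\section{Introduction}

The genetic component of a phenotype is never observed, so its covariance matrix is estimated by contrasting relatives of different degrees. The resulting estimate is a difference of sample covariance matrices and often has negative eigenvalues. Since regression, principal components and canonical correlations call for a valid covariance matrix, the estimate is routinely repaired, or the model is fitted under a positive semidefinite (PSD) constraint.

One would like the repaired matrix to play the role that the sample covariance matrix plays for observed data. That matrix is PSD, and it also estimates the variance of each prespecified combination of traits at the parametric rate, however many other traits were recorded. The second property is what makes validation on held-out data reliable in high dimensions. In this paper we determine when an estimate of genetic covariance can have both properties, and how much is lost when it cannot.

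\subsection{Motivating analysis}

Motwani et al.\ (2025) introduced latent genetic regression, in which the genetic component of one trait is predicted from the genetic components of many others. They estimate the genetic covariance by a PSD-constrained moment estimator, mvREHE, and propose it as a summary on which other multivariate analyses can be run. In an application to brain connectivity with 955 subjects and several thousand traits, they fit a predictor on half of the data and compute its plug-in genetic $R^2$ on the other half.

Their consistency theorem keeps the number of traits fixed. One might expect sample splitting to make the dimension irrelevant to the second step, since the score involves only two quadratic forms chosen independently of the held-out data. This is true for the unconstrained moment estimator. We prove that it is false for every PSD estimator.

\subsection{Related literature}

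Hill and Thompson (1978) showed that indefinite estimates become likely as traits are added. Remedies include bending (Hayes and Hill, 1981), the modification of Amemiya (1985), constrained least squares (Calvin and Dykstra, 1991; Motwani et al., 2025), and restricted maximum likelihood (REML). LaMotte (1973) showed that most variance components have no nonnegative unbiased quadratic estimator. That obstruction concerns exact unbiasedness, and it implies no loss of accuracy.

In high dimensions, Fan and Johnstone (2019) derived the spectra of unbiased quadratic estimators, Pavlyshyn et al.\ (2022) documented biases of REML, and Xie and Johnstone (2026) developed eigenvalue shrinkage for Frobenius loss. These works study particular estimators. We know of no earlier lower bound that separates all PSD estimators of a variance component from unconstrained ones.

The closest result comes from quantum state learning. Grier et al.\ (2024, Appendix A) show that predicting observables of a pure state from an estimate that is itself a state requires a sample size linear in the dimension, unlike prediction from an indefinite estimate. The case $s=q$ of our Theorem~\ref{thm:rate} is a variance-component counterpart of that separation. Pure states lie on the boundary of the PSD cone. Our results extend to its interior, give the dependence on sparsity, and identify exact thresholds.

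Our proofs borrow several devices. Projection onto the PSD cone in a norm matched to the task was used by Datta and Zou (2017). Comparing two independent posterior draws is standard in statistical physics (Zdeborov\'a and Krzakala, 2016). Lemma~\ref{lem:mehler} is a posterior version of the action of the free Ornstein--Uhlenbeck semigroup on Chebyshev polynomials (Biane, 1997), obtained by the integration by parts familiar from random matrix theory (Anderson et al., 2010).

\subsection{Our contributions}

We find the minimax rate of PSD estimators for a prespecified combination of $s$ traits (Theorem~\ref{thm:rate}). It equals the rate for estimating all such combinations simultaneously. A PSD estimator thus pays the multiplicity penalty for every question that might have been asked, even when only one is. The same penalty applies to held-out genetic $R^2$ (Theorem~\ref{thm:r2}). When traits sufficiently outnumber subjects, a penalty of at least order $\sqrt s$ arises near every parameter with well-conditioned genetic covariance (Theorem~\ref{thm:local}).

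We then establish sharp thresholds, for general designs in Theorem~\ref{thm:threshold} and for balanced designs in Theorem~\ref{thm:balanced}. In both settings, apart from borderline cases, consistent PSD estimation is possible only when the efficient unbiased estimate is already PSD.

Section~\ref{sec:setting} describes the model. Section~\ref{sec:rates} gives the rates, Section~\ref{sec:threshold} gives the thresholds, and Section~\ref{sec:discussion} discusses consequences and limitations. All proofs are in the appendices.

\section{Setting}\label{sec:setting}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and nuclear norms. A symmetric matrix has positive and negative parts $M=M_+-M_-$, and leading $d\times d$ block $M_{[d]}$. Estimators are symmetric matrices and may be randomized.

\subsection{Observed data model}

The data $Y\in\R^{n\times q}$ record $q$ traits on $n$ subjects, and
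\begin{equation}\label{eq:model}
\vect(Y)\sim\mathcal N\Big(0,\ \sum_{k=0}^K\Sigma_k\otimes D_k\Big).
\end{equation}
The matrices $D_k\succeq0$ are known and linearly independent. Here $D_0=I_n$, $D_1$ is the kinship matrix, and further terms describe effects such as common environment. The parameter is $\Sigma=(\Sigma_0,\dots,\Sigma_K)$ with every $\Sigma_k\succeq0$. The target is $\Sigma_G=\Sigma_1$.

Let $B=\sum_ka_kD_k$, with $a_1=1$, be the residual of $D_1$ after Frobenius projection onto the other $D_k$. We call $N=\|B\|_F^2$ the effective sample size. It is much smaller than $n$ when kinship is nearly collinear with another component. The unconstrained multivariate Haseman--Elston estimator (Haseman and Elston, 1972; Ge et al., 2016) is
\[
\hG=Y^\top BY/N .
\]
It is unbiased because $\tr(BD_k)=N\,1\{k=1\}$.

\begin{assumption}\label{ass}
For a constant $m\ge1$, we have $K\le m$, $\|D_k\|\le m$, $|a_k|\le m$ and $n\|B\|^2\le mN$.
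\end{assumption}

The last condition says that the information is spread over the sample. The assumption holds, with $N$ proportional to $n$, for independent copies of any fixed identifiable pedigree. This is the type of design simulated by Motwani et al.\ (2025).

\subsection{Latent genetic regression and pointwise error}

Take the last trait as the response and put $u=e_q$. A predictor is a vector $b\in\R^q$ with $b_q=0$. Its genetic $R^2$ is $R^2(b;\Sigma_G)$, where
\[
R^2(b;M)=1-\frac{(u-b)^\top M(u-b)}{M_{qq}} .
\]
If $b$ was fitted on unrelated families, it is a fixed vector as far as $Y$ is concerned, and its held-out score is $R^2(b;\hS)$. A zero denominator counts as an infinite error. We will use the identity
\begin{equation}\label{eq:polar}
R^2(b;M)+R^2(-b;M)=-2\,b^\top Mb/M_{qq}.
\end{equation}

For a parameter set $\mathcal Q$, define the pointwise error
\[
\err_s(\hS;\mathcal Q)=\sup_{\Sigma\in\mathcal Q}\ \sup_{\|v\|_2=1,\ \|v\|_0\le s}\ \E_\Sigma\big|v^\top(\hS-\Sigma_G)v\big| .
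\]
The supremum over $v$ is outside the expectation. Only one combination of traits is examined, and it does not depend on the data. Our basic parameter set is $\mathcal P=\{\Sigma:0\preceq\Sigma_k\preceq I\text{ for all }k\}$.

\section{The cost of positive semidefiniteness}\label{sec:rates}

\subsection{Estimation of covariance matrices}

Put
\[
\rho_s=\min\Big\{1,\ \sqrt{s\log(eq/s)/N}\Big\}.
\]

\begin{theorem}\label{thm:rate}
Under Assumption~\ref{ass}, there are $c,C>0$ depending only on $m$ such that, for all $2\le s\le q$,
\[
\err_s(\hG;\mathcal P)\le \frac{C}{\sqrt N},
\qquad\text{whereas}\qquad
c\rho_s\le\inf_{\hS\succeq0}\err_s(\hS;\mathcal P)\le C\rho_s .
\]
The infimum is over all estimators with PSD values. The bound $C\rho_s$ is attained even with the supremum over $v$ inside the expectation.
\end{theorem}

Even for pairs of traits the constraint costs a factor $\sqrt{\log q}$. The case $s=1$ is excluded because one could report only the truncated diagonal of $\hG$. For the usual estimators, however, the full cost falls on a single trait.

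\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold and $q\ge2$. If $\hS\succeq0$ and $\hS(YO)=O^\top\hS(Y)O$ for every orthogonal $O$, then $\err_1(\hS;\mathcal P)\ge c\min\{1,\sqrt{q/N}\}$.
\end{corollary}

This follows because $\mathcal P$ is invariant under rotations, so that $\err_1=\err_q$ for such estimators. The corollary covers eigenvalue truncation, mvREHE without column rescaling, and REML whenever its maximizer is unique.

\subsection{Validation of latent genetic regression}

Let $\mathcal P(g)$ be the subset of $\mathcal P$ on which $(g/25)I\preceq\Sigma_G\preceq2gI$. Define
\[
F_s(\hS,\delta)=\sup_{\Sigma\in\mathcal P(g)}\ \sup_{\|b\|_2\le1,\ \|b\|_0<s}\ \P_\Sigma\big\{|R^2(b;\hS)-R^2(b;\Sigma_G)|>\delta\big\}.
\]

\begin{theorem}\label{thm:r2}
Under Assumption~\ref{ass}, there are absolute constants $s_0,\alpha_0>0$, and $c,C>0$ depending only on $m$, such that the following hold for $s_0\le s\le q$ and $0<\delta\le1$.
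\begin{enumerate}
\item[(a)] The unconstrained estimator has $F_s(\hG,\delta)\le C/(\delta^2g^2N)$.
\item[(b)] If $0<g\le c\rho_s$, every PSD estimator has $F_s(\hS,1/5)\ge\alpha_0$.
\item[(c)] Some PSD estimator has $F_s(\hS,\delta)\le C\rho_s/(\delta g)$.
\end{enumerate}
\end{theorem}

Thus, for $g\le c$ and small fixed tolerances, validation with $\hG$ needs $N$ of order $g^{-2}$. With a PSD matrix it needs $N$ of order $g^{-2}s\log(eq/s)$. In the proof of (b), $\Sigma_G$ has constant diagonal. The conclusion therefore also covers scores computed from estimated genetic correlation matrices.

The mechanism is as follows. Suppose the true coefficients $\beta_j$ are random and independent given the data. Any PSD matrix $Q$ computed from the data satisfies
\[
\E\big[(u-\beta)^\top Q(u-\beta)\mid\text{data}\big]\ \ge\ \sum_{j<q}Q_{jj}\Var(\beta_j\mid\text{data}).
\]
Whatever part of $\beta$ could not be learned from the validation sample alone is reported as unexplained genetic variance.

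\subsection{Parameters in the interior}

The loss is not confined to parameters close to the boundary of the PSD cone. Let $\mathcal B(\Sigma^0,\eta)$ be the set of parameters with $\|\Sigma_k-\Sigma_k^0\|\le\eta$ for all $k$.

\begin{theorem}\label{thm:local}
Suppose $\|D_1\|\le m$, where $m\ge1$, and let $0<\eta<1$. There are $c,C>0$ depending only on $m$ and $\eta$ with the following property. If $q\ge Cn$, then for every $\Sigma^0\in\mathcal P$ with $\Sigma_G^0\succeq\eta I$ and every $2\le s\le q$,
\[
\inf_{\hS\succeq0}\err_s\big(\hS;\mathcal B(\Sigma^0,\eta)\big)\ge c\min\{1,\sqrt{s/n}\}.
\]
\end{theorem}

\section{How many traits can a study support?}\label{sec:threshold}

\subsection{General designs}

Consider a sequence of designs and of reference variances $\sigma_k>0$, and put $g=\sigma_1$ and $V=\sum_k\sigma_kD_k$. Let $\tilde D_k=V^{-1/2}D_kV^{-1/2}$. Let $A=\sum_kw_k\tilde D_k$, with $w_1=1$, be the residual of $\tilde D_1$ after Frobenius projection onto the other $\tilde D_k$. For a single trait with covariance $V$, the efficient information for $g$ is $\|A\|_F^2/2$. Accordingly, define
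\[
\mathrm{se}=\sqrt2/\|A\|_F,\qquad z=g/\mathrm{se}.
\]
The corresponding unbiased estimator (Rao, 1971) is
\[
\hG^V=X^\top AX/\|A\|_F^2,\qquad X=V^{-1/2}Y .
\]
In place of Assumption~\ref{ass}, we suppose that
\begin{equation}\label{eq:regime}
z\to\infty,\qquad g\|A\|\to0,\qquad \max_k\, g|w_k|/\sigma_k=O(1).
\end{equation}
These conditions hold for copies of any fixed identifiable pedigree when the other variances are fixed, $g\to0$ and $ng^2\to\infty$. They also hold at fixed heritability in the two-component model for distantly related subjects, where $D_1$ has unit diagonal, $\|D_1-I\|\to0$ and $\|D_1-I\|_F\to\infty$.

For $0<\eta\le1/2$, let $\mathcal T_\eta$ be the set of parameters with
\[
(1-\eta)gI\preceq\Sigma_G\preceq(g/\eta)I,\qquad \cov(\vect Y)\preceq(1+\eta)\,I\otimes V .
\]
Up to the tolerance $\eta$, the value $g$ is a floor for genetic variance and $V$ is a ceiling for total covariance. We say that an estimator \emph{scores consistently} if $R^2(b;\hS)-R^2(b;\Sigma_G)\to0$ in probability, uniformly over $\mathcal T_\eta$ and predictors with $\|b\|_2\le1$.

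\begin{theorem}\label{thm:threshold}
Assume \eqref{eq:regime}.
\begin{enumerate}
\item[(a)] Suppose $\limsup 2q/z^2<1$. For all sufficiently small $\eta$, the PSD estimator $\hG^V_+$ eventually satisfies $\err_q(\hG^V_+;\mathcal T_\eta)\le2g/z$, and it scores consistently.
\item[(b)] Suppose $\liminf 2q/z^2>1$. For every $\eta$ there is $c>0$ such that eventually
\[
\inf_{\hS\succeq0}\err_s(\hS;\mathcal T_\eta)\ge c\,g\min\{1,\sqrt s/z\}\qquad\text{for all }2\le s\le q,
\]
and no PSD estimator scores consistently.
\end{enumerate}
\end{theorem}

As $q$ crosses $z^2/2$, the best relative error $\err_q/g$ jumps from $O(1/z)$ to a constant. The unconstrained estimator $\hG^V$ keeps relative error $O(1/z)$ on both sides. To indicate the scale of this asymptotic formula, a genetic variance that is ten standard errors from zero corresponds to a threshold of 50 traits.

\subsection{Balanced designs}

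For balanced designs we can treat fixed heritability and arbitrary well-conditioned covariance matrices. Suppose $D_k=\sum_{r=0}^Kd_{kr}P_r$, where $(d_{kr})$ is a fixed invertible matrix and the $P_r$ are mutually orthogonal projections that sum to $I_n$. Let $q\to\infty$ with each rank $n_r=\tr P_r$ of the same order as $q$. Balanced full-sib and nested half-sib designs have this form.

\begin{theorem}\label{thm:balanced}
Let $\Sigma^0\in\mathcal P$ be any sequence of parameters with the eigenvalues of all $\Sigma_k^0$ bounded away from zero.
\begin{enumerate}
\item[(a)] If $\P_{\Sigma^0}\{\lambda_{\min}(\hG)<\epsilon\}=O(1/n)$ for some $\epsilon>0$, then $\err_q(\hG_+;\mathcal B(\Sigma^0,\eta))=O(n^{-1/2})$ for all sufficiently small $\eta$.
\item[(b)] If $\liminf q^{-1}\E_{\Sigma^0}\|\hG_-\|_F^2>0$, then for every $\eta>0$ there is $c>0$ such that eventually
\[
\inf_{\hS\succeq0}\err_s\big(\hS;\mathcal B(\Sigma^0,\eta)\big)\ge c\sqrt{s/q}\qquad\text{for all }2\le s\le q .
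\]
\end{enumerate}
\end{theorem}

The condition in (b) can be checked from the limiting spectra of Fan and Johnstone (2019). The proof is a high-dimensional form of the uniqueness of unbiased estimators in complete families. An estimator with vanishing bias on a neighborhood must agree with $\hG$ when tested against polynomials in the mean square matrices. It therefore inherits the negative spectrum of $\hG$.

\section{Discussion}\label{sec:discussion}

In high dimensions, no PSD matrix can stand in for the sample covariance matrix of the unobserved genetic component. This conclusion does not depend on how the matrix is computed. It is compatible with the gains in spectral-norm error that Motwani et al.\ (2025) report for mvREHE, since that loss already charges for all directions at once.

For latent genetic regression there is a simple remedy. A PSD estimate may be used to fit the predictor, where convexity is useful. The predictor should then be scored on held-out families with the unconstrained estimator. This amounts to two univariate Haseman--Elston regressions, one for the response and one for the prediction residual. By Theorem~\ref{thm:r2}(a), its accuracy does not depend on $q$.

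Our bounds are worst-case statements, and we have not optimized their constants. They do not show that any published genetic $R^2$ is wrong, and additional structure such as low effective rank may reduce the cost. Two cases remain open. For unbalanced pedigrees at fixed heritability, we locate the threshold only up to a constant factor. Theorem~\ref{thm:balanced} is also silent when the smallest eigenvalue of $\hG$ tends to zero, or when only $o(q)$ eigenvalues are appreciably negative.

\section*{References}
\begingroup\small\parindent0pt\parskip3pt
Amemiya, Y. (1985). What should be done when an estimated between-group covariance matrix is not nonnegative definite? \emph{Amer. Statist.} 39, 112--117.

Anderson, G., Guionnet, A. and Zeitouni, O. (2010). \emph{An Introduction to Random Matrices}. Cambridge University Press.

Biane, P. (1997). Free hypercontractivity. \emph{Comm. Math. Phys.} 184, 457--474.

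Calvin, J. and Dykstra, R. (1991). Least squares estimation of covariance matrices in balanced multivariate variance components models. \emph{J. Amer. Statist. Assoc.} 86, 388--395.

Datta, A. and Zou, H. (2017). CoCoLasso for high-dimensional error-in-variables regression. \emph{Ann. Statist.} 45, 2400--2426.

Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces} I, 317--366.

Fan, Z. and Johnstone, I. (2019). Eigenvalue distributions of variance components estimators in high-dimensional random effects models. \emph{Ann. Statist.} 47, 2855--2886.

Ge, T. et al. (2016). Multidimensional heritability analysis of neuroanatomical shape. \emph{Nat. Commun.} 7, 13291.

Grier, D., Pashayan, H. and Schaeffer, L. (2024). Sample-optimal classical shadows for pure states. \emph{Quantum} 8. arXiv:2211.11810.

Haseman, J. and Elston, R. (1972). The investigation of linkage between a quantitative trait and a marker locus. \emph{Behav. Genet.} 2, 3--19.

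Hayes, J. and Hill, W. (1981). Modification of estimates of parameters in the construction of genetic selection indices (`bending'). \emph{Biometrics} 37, 483--493.

Hill, W. and Thompson, R. (1978). Probabilities of non-positive definite between-group or genetic covariance matrices. \emph{Biometrics} 34, 429--439.

LaMotte, L. (1973). On non-negative quadratic unbiased estimation of variance components. \emph{J. Amer. Statist. Assoc.} 68, 728--730.

Motwani, K., Shojaie, A., Rokem, A. and Lila, E. (2025). Genetic regression analysis of human brain connectivity using an efficient estimator of genetic covariance. arXiv:2512.08756.

O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.

Pavlyshyn, D., Johnstone, I. and Sztepanacz, J. (2022). Comparison of REML methods for the study of phenome-wide genetic variation. arXiv:2210.11709.

Rao, C. R. (1971). Minimum variance quadratic unbiased estimation of variance components. \emph{J. Multivariate Anal.} 1, 445--456.

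Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18, no. 82.

Xie, R. and Johnstone, I. (2026). Nonparametric shrinkage estimation of high-dimensional variance component matrices. arXiv:2610.33431.

Zdeborov\'a, L. and Krzakala, F. (2016). Statistical physics of inference: thresholds and algorithms. \emph{Adv. Phys.} 65, 453--552.
\par\endgroup

\appendix

\section{Preliminaries}

We use two standard Gaussian bounds. Let $\xi$ be a standard Gaussian vector. Suppose a symmetric $d\times d$ random matrix $T$ satisfies $v^\top Tv=\xi^\top M_v\xi-\tr M_v$ for every unit $v$, with $\|M_v\|_F\le a$ and $\|M_v\|\le b$. The Hanson--Wright inequality (Rudelson and Vershynin, 2013) and a $1/4$-net of size $9^d$ give
\begin{equation}\label{eq:hw}
\P\big\{\|T\|>C\big(a\sqrt{d+x}+b(d+x)\big)\big\}\le2e^{-x},\qquad x\ge0 .
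\end{equation}
For $\nu\ge d$, the singular values $s_i$ of a $\nu\times d$ standard Gaussian matrix satisfy (Davidson and Szarek, 2001)
\begin{equation}\label{eq:ds}
\P\big\{\max_i|s_i-\sqrt\nu|>\sqrt d+x\big\}\le2e^{-x^2/2}.
\end{equation}

\begin{lemma}\label{lem:chaos}
If $\varepsilon$ has independent uniform signs and $M$ is symmetric, then $\P\{\varepsilon^\top M\varepsilon\ge\tr M\}\ge1/324$.
\end{lemma}

\begin{proof}
This is a standard fourth-moment argument. Let $Z=\varepsilon^\top M\varepsilon-\tr M$ have variance $\sigma^2$, which we may assume positive. Bonami's inequality for degree two (O'Donnell, 2014, Chapter 9) gives $\E Z^4\le81\sigma^4$. By H\"older's inequality, $\E|Z|\ge\sigma/9$. Since $\E Z=0$, we obtain $\sigma/18\le\E Z_+\le\sigma\,\P\{Z>0\}^{1/2}$.
\end{proof}

\begin{lemma}\label{lem:bias}
Suppose $\|\Sigma_G\|\le b$ on $\mathcal Q$, $\hS\succeq0$ and $\err_s(\hS;\mathcal Q)\le\delta$, where $s\ge2$. For $2\le d\le q$, let $H=\hS_{[d]}\,1\{\tr\hS_{[d]}\le2bd\}$. Then, on $\mathcal Q$,
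\[
d^{-1}\big\|\E_\Sigma H-(\Sigma_G)_{[d]}\big\|_1\le4\delta\max\{1,\sqrt{d/s}\}.
\]
\end{lemma}

\begin{proof}
We may assume $s\le d$. By Markov's inequality, truncation occurs with probability at most $\delta/b$, so it increases the pointwise error by at most $\delta$. Every $s\times s$ principal submatrix of the bias $\Delta$ therefore has norm at most $2\delta$. Each row of $\Delta$ is covered by $\lceil(d-1)/(s-1)\rceil\le4d/s$ such submatrices, so its squared length is at most $16\delta^2d/s$. Finally, $\|\Delta\|_1\le\sqrt d\,\|\Delta\|_F$.
\end{proof}

\section{Proofs of Theorems \ref{thm:rate} and \ref{thm:r2}}

\subsection{Upper bounds}

For unit $v$ and $\Sigma\in\mathcal P$, the covariance of $Yv$ has norm at most $C$, and $\|B\|\le C$. Hence $v^\top(\hG-\Sigma_G)v$ is a centered Gaussian quadratic form with $\|M_v\|_F\le C/\sqrt N$ and $\|M_v\|\le C/N$. Its variance is at most $C/N$, which proves the first claim of Theorem~\ref{thm:rate}.

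Let $\|M\|_{(s)}$ be the largest spectral norm of an $s\times s$ principal submatrix. By \eqref{eq:hw} and a union bound over at most $(eq/s)^s$ submatrices,
\[
\E\|\hG-\Sigma_G\|_{(s)}\le C(\sqrt x+x),\qquad x=s\log(eq/s)/N .
\]
Let $\hS$ minimize $\|M-\hG\|_{(s)}$ over $0\preceq M\preceq I$. Then $\|\hS-\Sigma_G\|_{(s)}\le\min\{1,2\|\hG-\Sigma_G\|_{(s)}\}$, which gives the bound $C\rho_s$.

On $\mathcal P(g)$, the ratio defining $R^2$ has numerator at most $4g$ and denominator at least $g/25$. If both are estimated within $c\delta g$, the ratio is estimated within $\delta$. Parts (a) and (c) of Theorem~\ref{thm:r2} follow from Chebyshev's and Markov's inequalities, respectively.

\subsection{Lower bounds}

For $\beta\in\R^q$ with $\beta_q=0$, define
\[
\Sigma_k(\beta)=\sigma_kI+ga_k(\beta u^\top+u\beta^\top)+1\{k=0\}\,\kappa\beta\beta^\top,
\qquad\kappa=2g^2\|B\|^2,
\]
where $\sigma_1=g$ and $\sigma_k=1/2$ for $k\ne1$. Call $\beta$ \emph{typical} if $0.89\le\|\beta\|_2^2\le0.91$. The eigenvalues of $\Sigma_G(\beta)$ are $g$ and $g(1\pm\|\beta\|_2)$. For typical $\beta$ and $g$ below a constant depending on $m$, we therefore have $\Sigma(\beta)\in\mathcal P(g)$. Also,
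\begin{equation}\label{eq:truth}
(u-\beta)^\top\Sigma_G(\beta)(u-\beta)=g(1-\|\beta\|_2^2),\qquad[\Sigma_G(\beta)]_{jj}=g .
\end{equation}

\begin{lemma}\label{lem:replica}
Let $\alpha=10^{-5}$. There are an absolute constant $s_0$ and a constant $c=c(m)>0$ such that the following holds for $s_0\le s\le q$ and $0<g\le c\rho_s$. For every PSD statistic $Q$ there is a typical $\beta$ with $\|\beta\|_0<s$ such that, under $\Sigma(\beta)$, either
\[
\P\big\{(u-\beta)^\top Q(u-\beta)>1-\|\beta\|_2^2+1/5\big\}\ge\alpha,
\]
or $\P\{Q_{jj}<4/5\}\ge\alpha$ for some $j<q$.
\end{lemma}

\begin{proof}
\emph{Prior.} Let $\pi_0$ be a small absolute constant, $h=\lfloor\pi_0s\rfloor$ and $\pi=h/(q-1)\le2\pi_0$. Draw $\beta_1,\dots,\beta_{q-1}$ independently, equal to $\pm\sqrt{0.9/h}$ with probability $\pi/2$ each and zero otherwise. By Chebyshev's inequality, $\beta$ is typical except with probability $10^4/h$. A typical draw has $\|\beta\|_0\le2h<s$.

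\emph{Representation of the data.} Let $V=\sum_k\sigma_kD_k\succeq I/2$. Independently of $\beta$, draw
\[
\begin{pmatrix}f\\y\end{pmatrix}\sim\mathcal N\left(0,\begin{pmatrix}\kappa I&gB\\gB&V\end{pmatrix}\right).
\]
This is a valid covariance because $g^2BV^{-1}B\preceq\kappa I$. Let the last column of $Y$ be $y$. Let column $j<q$ be $\beta_jf+Z_j$, with independent $Z_j\sim\mathcal N(0,V)$. Comparing covariances shows that, given $\beta$, the matrix $Y$ follows \eqref{eq:model} with parameter $\Sigma(\beta)$.

Let $\mathcal F$ be generated by $f$, $Y$ and any randomization used in $Q$. Given $\mathcal F$, the coordinates of $\beta$ are independent. Let $\beta'$ be a second, conditionally independent draw from this posterior. Then $(\beta',Q)$ has the same law as $(\beta,Q)$.

\emph{The two draws barely overlap.} Put $t=0.9f^\top V^{-1}f/h$. Given $f$, let $L_j$ be the likelihood ratio of $\beta_j\ne0$ against $\beta_j=0$. Under $\beta_j=0$ it has the law of $e^{-t/2}\cosh(\sqrt t\,\zeta)$, with $\zeta$ standard normal. Hence
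\[
\E[L_j\mid f,\beta_j\ne0]=\E[L_j^2\mid f,\beta_j=0]=\cosh t .
\]
Since $\P\{\beta_j\ne0\mid\mathcal F\}\le2\pi L_j$, it follows that
\[
\E\Big[\sum_j|\beta_j\beta_j'|\ \Big|\ f\Big]\le2\pi\cosh t .
\]
Assumption~\ref{ass} gives $\E t\le2\kappa n/h\le4mg^2N/h$. For small $\pi_0$ and large $s_0$ we have $s\le2h/\pi_0$ and $\log(eq/s)\le\log(1/\pi)$. Therefore $\E t\le(8mc^2/\pi_0)\log(1/\pi)$. Splitting on the event $t\le\frac12\log(1/\pi)$ and using Markov's inequality twice,
\[
\P\Big\{\sum_j|\beta_j\beta_j'|>0.01\Big\}\le200\sqrt\pi+16mc^2/\pi_0 .
\]
Choose $\pi_0$ small, then $s_0$ large, and then $c$ small. With probability at least $0.999$, both draws are then typical and $\sum_j|\beta_j\beta_j'|\le0.01$.

\emph{Contradiction.} Suppose the conclusion of the lemma fails, and let $J=\{j<q:Q_{jj}<4/5\}$. The probability that $\beta$ is typical and $(u-\beta)^\top Q(u-\beta)>0.31$ is at most $\alpha$. By Markov's inequality, the probability that $\beta$ is typical and $\sum_{j\in J}\beta_j^2>0.01$ is at most $91\alpha$. The same bounds hold for $\beta'$. All the exceptional events together have probability at most $0.001+184\alpha<1/324$.

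Let $x=\beta-\beta'$. Outside the exceptional events, $Q\succeq0$ implies
\[
x^\top Qx\le2(u-\beta)^\top Q(u-\beta)+2(u-\beta')^\top Q(u-\beta')\le1.24,
\]
while
\[
\sum_jx_j^2Q_{jj}\ge\frac45\sum_{j\notin J}\big(\beta_j^2+\beta_j'^2-2|\beta_j\beta_j'|\big)\ge\frac45(1.78-0.02-0.02)>1.39 .
\]
However, given $\mathcal F$, the $x_j$ are independent and symmetric. Conditioning also on their absolute values, Lemma~\ref{lem:chaos} shows that $x^\top Qx\ge\sum_jx_j^2Q_{jj}$ with probability at least $1/324$. This is a contradiction.
\end{proof}

To prove Theorem~\ref{thm:r2}(b), apply the lemma to $Q=\hS/\hS_{qq}$, with $Q=0$ if $\hS_{qq}=0$. By \eqref{eq:truth}, the first alternative gives an error above $1/5$ at $b=\beta$. By \eqref{eq:polar}, the second gives such an error at one of $b=\pm e_j$ with probability at least $\alpha/2$. Thus $\alpha_0=\alpha/2$ suffices.

For Theorem~\ref{thm:rate} with $s\ge s_0$, take $g=c\rho_s$ and $Q=\hS/g$. Since $\|u-\beta\|_2^2\le2$, either alternative gives $\err_s\ge\alpha g/10$.

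Next suppose $2\le s<s_0\le q$. The vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$ show that every entry of $\hS$ has mean absolute error at most $\err_2$. Hence $\err_{s_0}\le s_0\err_2\le s_0\err_s$, and the bound follows from $\rho_s\le\rho_{s_0}$.

Finally, suppose $q<s_0$. Compare $\Sigma_k=I/2$ with $\Sigma_k=I/2+ga_ke_1e_1^\top$, where $g=c\min\{1,N^{-1/2}\}$. The Kullback--Leibler divergence is at most $Cg^2N$. For small $c$, Le Cam's two-point bound gives an error of order $g$, which is of order $\rho_s$. \qed

\section{Proof of Theorem \ref{thm:local}}

Let $\theta=\eta/9$ and $d=Cn$, where $C\ge2m/\theta$ is a large integer. Let $W\in\R^{d\times d}$ have independent $\mathcal N(0,1/d)$ entries. Let $F\in\R^{n\times d}$ have independent $\mathcal N(0,I-D_1/m)$ columns. Independently draw $Z$ from the model at $\Sigma^0$, and form $Y$ by adding $\sqrt\theta\,FW^\top$ to the first $d$ columns of $Z$.

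Given $W$, this adds $\theta WW^\top$ to the leading block of $\Sigma_0^0$, and changes the leading block of the genetic covariance to
\[
G(W)=(\Sigma_G^0)_{[d]}-(\theta/m)WW^\top .
\]
When $\|W\|\le3$, the resulting parameter belongs to $\mathcal B(\Sigma^0,\eta)$.

Let $\Pi$ be the projection onto an $n$-dimensional subspace, determined by $F$, that contains the rows of $F$. The data depend on $W$ only through $W\Pi$, and
\[
\E[WW^\top\mid F,W\Pi,Z]=W\Pi W^\top+(1-n/d)I .
\]
Thus $T=WW^\top-(1-n/d)I$ satisfies $\E[T\mid Y]\succeq0$. For the PSD statistic $H$ of Lemma~\ref{lem:bias}, with $b=2$, this gives $\E\tr(HT)\ge0$. On the other hand, $\E\tr\{(WW^\top)^2\}=2d+1$, so
\[
\E\tr\{G(W)T\}\le n-(\theta/m)(d+n+1)\le-\theta d/(2m).
\]
The bias $\Delta(W)=\E[H\mid W]-G(W)$ therefore satisfies $d^{-1}\E\tr\{\Delta(W)T\}\ge\theta/(2m)$.

By \eqref{eq:ds}, the event $\|W\|>3$ contributes an amount exponentially small in $d$ to this expectation. For large $C$ the contribution is at most $\theta/(4m)$. On the complementary event $\|T\|\le9$. Hence $d^{-1}\|\Delta(W)\|_1\ge\theta/(36m)$ for some parameter in the ball, and Lemma~\ref{lem:bias} completes the proof. \qed

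\section{Proof of Theorem \ref{thm:threshold}}

For a constant $\lambda>0$, put
\[
d=\lceil\lambda z^2/2\rceil,\qquad\omega=\sqrt d/\|A\|_F .
\]
By \eqref{eq:regime}, $d\to\infty$, $g/\omega\to2/\sqrt\lambda$ and $\omega\|A\|\to0$.

\subsection{Below the threshold}

Choose $\lambda<1$ so that eventually $q\le d$. Pad $X$ with zero columns to width $d$. Since $\cov(\vect X)\preceq(1+\eta)I$, we can add an independent centered Gaussian matrix to $X$ and obtain $\sqrt{1+\eta}\,Z$, where $Z$ is standard Gaussian. Conditional Jensen's inequality gives, for every integer $l\ge1$,
\[
\E\|X^\top AX-\E X^\top AX\|^{2l}\le(1+\eta)^{2l}\,\E\tr\big\{(Z^\top AZ-(\tr A)I)^{2l}\big\}.
\]
By Wick's formula, the last expectation is a polynomial with nonnegative coefficients in the traces $\tr A^j$, $j\ge2$. Centering removes exactly the pairings that would contribute $\tr A$.

Let $\nu=\lceil\|A\|_F^2/\|A\|^2\rceil$. Then $|\tr A^j|\le\nu\|A\|^j$ for $j\ge2$, so the polynomial can only increase when $A$ is replaced by $\|A\|I_\nu$. Moreover $d/\nu\le\omega^2\|A\|^2\to0$. Take $l=\lceil\log^2d\rceil$. By \eqref{eq:ds}, a $\nu\times d$ standard Gaussian matrix $Z'$ satisfies
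\[
\big(\E\|Z'^\top Z'-\nu I\|^{2l}\big)^{1/2l}\le(2+o(1))\sqrt{\nu d}.
\]
Since $d^{1/2l}\to1$ and $\sqrt\nu\,\|A\|=(1+o(1))\|A\|_F$, we conclude that
\[
\big(\E\|\hG^V-\Sigma_G\|^{2l}\big)^{1/2l}\le(1+\eta)(2+o(1))\,\omega=(1+\eta)(\sqrt\lambda+o(1))\,g .
\]
For small $\eta$, this is eventually at most $\varrho(1-\eta)g$ for a constant $\varrho<1$.

The matrix $\hG^V_-$ vanishes unless $\|\hG^V-\Sigma_G\|>(1-\eta)g$, and its norm never exceeds $\|\hG^V-\Sigma_G\|$. Hence $\E\|\hG_-^V\|\le g\varrho^{2l}=o(g/z)$. For each unit $v$, the unbiased statistic $v^\top\hG^Vv$ has standard deviation at most $(1+\eta)\,\mathrm{se}=(1+\eta)g/z$. This proves the error bound. Consistent scoring follows as in Theorem~\ref{thm:r2}(c).

\subsection{Above the threshold}

Choose $\lambda>1$ so that eventually $d<q$. For a symmetric $d\times d$ matrix $\Omega$ with $\|\Omega\|\le4$, give the first $d$ traits the covariance components
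\[
\sigma_kI+\tau\omega w_k\Omega .
\]
Let the remaining traits be independent of these, with components $\sigma_kI$. By \eqref{eq:regime}, a small constant $\tau>0$ ensures $\|\Sigma_k-\sigma_kI\|\le\eta\sigma_k$, so these parameters lie in $\mathcal T_\eta$. The remaining traits carry no information about $\Omega$. From now on, $X$ and $\hG^V$ refer to the first $d$ traits.

Give $\Omega$ the prior density proportional to $\chi(\|\Omega\|)\exp(-d\tr\Omega^2/4)$, where
\[
\chi(t)=\exp\{-(t-3)_+^2/(4-t)\}\quad\text{for }t<4,\qquad\chi(t)=0\quad\text{for }t\ge4 .
\]
Without the factor $\chi$ this is the Gaussian orthogonal ensemble. Its norm tends to 2 and its spectrum tends to the semicircle law $\mu$ on $[-2,2]$ (Anderson et al., 2010). The factor $\chi$ changes the law by $o(1)$ in total variation.

Let $U_j$ be the orthonormal polynomials of $\mu$, so that $U_{-1}=0$, $U_0=1$ and $xU_j=U_{j+1}+U_{j-1}$. Define
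\[
W=\frac{\hG^V-gI}{\omega},\qquad\tilde W=\frac{W}{\sqrt{1+\tau^2}},\qquad r=\frac{\tau}{\sqrt{1+\tau^2}} .
\]
Write $M\approx M'$ if $\|M-M'\|\to0$ in $L^p$ for every finite $p$, under the joint law of $(\Omega,Y)$. This relation is preserved by conditional expectation. It is also preserved under multiplication by matrices whose norms are bounded in every $L^p$.

\begin{lemma}\label{lem:mehler}
For each fixed $j\ge0$, $\E[U_j(\Omega)\mid Y]\approx r^jU_j(\tilde W)$.
\end{lemma}

\begin{proof}
\emph{The posterior score.} Given $\Omega$, the vector $\vect X$ has covariance $\mathcal C=I+\tau\omega\,\Omega\otimes A$. Here $\|\mathcal C-I\|\le\epsilon:=4\tau\omega\|A\|\to0$. Define $X'$ by $\vect X'=\mathcal C^{-1}\vect X$. The gradient of the log likelihood, taken in the space of symmetric matrices, is
\[
\frac{\tau\omega}{2}\big(X'^\top AX'-\E[X'^\top AX'\mid\Omega]\big).
\]
By unbiasedness of $\hG^V$, the same expression with $X$ in place of $X'$ equals $(\tau d/2)(W-\tau\Omega)$.

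For unit $v$, the difference $v^\top(X'^\top AX'-X^\top AX)v$ is a standard Gaussian quadratic form with matrix
\[
\mathcal C^{-1/2}(vv^\top\otimes A)\,\mathcal C^{-1/2}-\mathcal C^{1/2}(vv^\top\otimes A)\,\mathcal C^{1/2}.
\]
This matrix has Frobenius norm at most $C\epsilon\|A\|_F$ and spectral norm at most $C\epsilon\|A\|$. By \eqref{eq:hw}, replacing $X'$ by $X$ changes the gradient by a matrix whose norm in $L^p$ is at most $C_p\epsilon\,d(1+\omega\|A\|)=o(d)$. The same inequality shows that $\|W\|$ is bounded in every $L^p$.

The cutoff contributes $O(1)$ to the gradient of the log prior in every $L^p$. This is because $|\chi'/\chi|^p\chi$ is bounded and the spectral norm is 1-Lipschitz in Frobenius norm. The posterior density $\psi$ therefore satisfies
\begin{equation}\label{eq:score}
(2/d)\nabla\log\psi(\Omega)\approx\tau W-(1+\tau^2)\Omega .
\end{equation}

\emph{Integration by parts.} Let $(E_a)$ be an orthonormal basis of the symmetric matrices, and let $\partial_a$ be the derivative along $E_a$. Since $\psi$ is Lipschitz with compact support,
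\begin{equation}\label{eq:ibp}
\E\Big[\sum_a\{\partial_aU_j(\Omega)\}E_a+U_j(\Omega)\nabla\log\psi(\Omega)\ \Big|\ Y\Big]=0 .
\end{equation}
The generating function $\sum_jU_j(x)t^j=(1-xt+t^2)^{-1}$ gives
\[
\partial_aU_j(\Omega)=\sum_{i=0}^{j-1}U_i(\Omega)E_aU_{j-1-i}(\Omega).
\]
For symmetric $M$ we have $\sum_aE_aME_a=\{(\tr M)I+M\}/2$. The semicircle law and the bound $\|\Omega\|\le4$ give $d^{-1}\tr U_i(\Omega)\to1\{i=0\}$ in every $L^p$. Consequently
\[
(2/d)\sum_a\{\partial_aU_j(\Omega)\}E_a\approx U_{j-1}(\Omega).
\]

Put $M_j=\E[U_j(\Omega)\mid Y]$. Substituting the last display and \eqref{eq:score} into \eqref{eq:ibp} yields
\[
M_{j-1}+\tau M_jW-(1+\tau^2)(M_{j+1}+M_{j-1})\approx0 .
\]
Equivalently, $M_{j+1}\approx rM_j\tilde W-r^2M_{j-1}$. The lemma follows by induction from $M_{-1}=0$ and $M_0=I$.
\end{proof}

\begin{lemma}\label{lem:rigid}
There is no subsequence along which PSD statistics $H\in\R^{d\times d}$ satisfy both $\tr H\le Cgd$ and $\sup_\Omega\|\E[H\mid\Omega]-(gI+\tau\omega\Omega)\|_1=o(gd)$.
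\end{lemma}

\begin{proof}
Suppose there is one, and put $\gamma=2/\sqrt\lambda<2$. The bias condition and the semicircle law give
\[
(\omega d)^{-1}\E\tr\{HU_j(\Omega)\}\to\gamma\,1\{j=0\}+\tau\,1\{j=1\}.
\]
Since $H$ is a statistic, we may replace $U_j(\Omega)$ by its posterior mean. Lemma~\ref{lem:mehler} and $\|H\|_1=\tr H\le Cgd$ then give
\[
(\omega d)^{-1}\E\tr\{HU_j(\tilde W)\}\to\gamma\,1\{j=0\}+\sqrt{1+\tau^2}\;1\{j=1\}.
\]
By linearity, for every real polynomial $P$,
\[
0\le(\omega d)^{-1}\E\tr\{HP(\tilde W)^2\}\to\int\big(\gamma+\sqrt{1+\tau^2}\,x\big)P(x)^2\,\mu(dx).
\]
The linear factor is negative near $x=-2$. Let $P$ approximate, uniformly on $[-2,2]$, a nonzero continuous function supported there. The integral is then negative, a contradiction.
\end{proof}

If the error bound in Theorem~\ref{thm:threshold}(b) failed, some subsequence of PSD estimators would have $\err_s=o(g\min\{1,\sqrt s/z\})$. Since $d$ is of order $z^2$, Lemma~\ref{lem:bias} would produce the statistics excluded by Lemma~\ref{lem:rigid}.

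Finally, suppose that a PSD estimator scores consistently. Put $Q=\hS_{[d]}/\hS_{qq}$, with $Q=0$ if $\hS_{qq}=0$, and put $Q_*=I+(\tau\omega/g)\Omega\preceq2I$. By \eqref{eq:polar}, $v^\top(Q-Q_*)v\to0$ in probability, uniformly over $\Omega$ and unit $v$. Take $v=\varepsilon/\sqrt d$ with independent signs, and apply Lemma~\ref{lem:chaos} conditionally to $\pm(Q-Q_*)$. This shows that $d^{-1}\tr(Q-Q_*)\to0$ in probability, again uniformly.

Let $\Delta$ be the bias of $\tilde Q=Q\,1\{\tr Q\le3d\}$ for $Q_*$. Bounded convergence gives $\tr\Delta=o(d)$. Since $v^\top\tilde Qv$ is nonnegative and consistent, we also have $\Delta\succeq-o(1)I$. Hence $\|\Delta\|_1=\tr\Delta+2\tr\Delta_-=o(d)$ uniformly in $\Omega$. The statistic $H=g\tilde Q$ contradicts Lemma~\ref{lem:rigid}. \qed

\section{Proof of Theorem \ref{thm:balanced}}

Put $\Xi_r=\sum_kd_{kr}\Sigma_k$ and $S_r=Y^\top P_rY/n_r$. The $S_r$ are independent Wishart matrices with $n_r$ degrees of freedom and means $\Xi_r$. There are fixed constants $c_r$ with $\Sigma_G=\sum_rc_r\Xi_r$ and $\hG=\sum_rc_rS_r$.

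Couple all parameters by writing $S_r=\Xi_r^{1/2}\tilde S_r\Xi_r^{1/2}$, with $\tilde S_r$ a standard Wishart matrix of mean $I$. The $\Xi_r^0$ are bounded above and below. By \eqref{eq:ds}, for small $\eta$ and $\Sigma\in\mathcal B(\Sigma^0,\eta)$,
\begin{equation}\label{eq:couple}
\|\hG(\Sigma)-\hG(\Sigma^0)\|\le C\eta\qquad\text{with probability }1-O(e^{-cq}).
\end{equation}
Under the hypothesis of (a) and for small $\eta$, it follows that $\P\{\hG_-\ne0\}=O(1/n)$. The Cauchy--Schwarz inequality gives $\E\|\hG_-\|=O(n^{-1/2})$. Since $v^\top\hG v$ is unbiased with variance $O(1/n)$, this proves (a).

Suppose (b) fails. Along a subsequence, Lemma~\ref{lem:bias} gives PSD statistics $H$ with $\tr H\le Cq$ whose bias has nuclear norm $o(q)$, uniformly on the ball. Put $\Gamma=H-\hG$.

\emph{A conjugate prior.} Let $L$ be a large fixed integer. Draw $\Omega_r=\Xi_r^{-1}$ independently from the Wishart laws with $Ln_r$ degrees of freedom and means $(\Xi_r^0)^{-1}$. Given these, draw $\vect Y\sim\mathcal N(0,\sum_r\Xi_r\otimes P_r)$. By \eqref{eq:ds}, the parameter lies in $\mathcal B(\Sigma^0,C/\sqrt L)\subset\mathcal B(\Sigma^0,\eta)$, except with exponentially small probability.

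For a large constant $C'$, the event $\mathcal G=\{\max_r\|S_r\|\le C'\}$ also fails with exponentially small probability. The map $M\mapsto M_-$ is 1-Lipschitz in Frobenius norm. For large $L$, \eqref{eq:couple} and the hypothesis of (b) therefore give
\begin{equation}\label{eq:neg}
\liminf q^{-1}\E\big[\|\hG_-\|_F^2\,1_{\mathcal G}\big]>0
\end{equation}
under the joint law. Given $Y$, the $\Omega_r$ are independent Wishart matrices with $(L+1)n_r$ degrees of freedom and means
\[
T_r=(L+1)(L\Xi_r^0+S_r)^{-1}.
\]
The norms $\|T_r\|$ are bounded by a constant, and the norms $\|\Omega_r\|$ are bounded in every $L^p$. The diagonal entries of $\Xi_r$ are scaled inverse chi-squared variables with $Ln_r-q+1$ degrees of freedom. Hence $q^{-1}\|\Gamma\|_1\le C+Cq^{-1}\sum_r\tr S_r$ is bounded in $L^2$.

\emph{Words.} A word $w$ of length $\ell$ is a fixed product of $\ell$ matrix variables, each indexed by some $r$, and any number of the matrices $\Xi_r^0$. On the ball, $\E[\Gamma\mid\Omega]$ is the bias of $H$. Off the ball we apply H\"older's inequality. For every word, this gives
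\begin{equation}\label{eq:word}
q^{-1}\E\tr\{\Gamma w(\Omega)\}\to0 .
\end{equation}
We show by induction on $\ell$ that the same holds with $T$ in place of $\Omega$. The case $\ell=0$ is \eqref{eq:word} itself.

Write each posterior Wishart matrix as an average of Gaussian outer products, and expand $\E[w(\Omega)\mid Y]$ by Wick's formula. Consider a pairing with $a$ loops of sample indices and $b$ closed loops of trait indices. It contributes a deterministic coefficient of order $q^{a+b-\ell}$, times $b$ normalized traces of words in $T$, times one word in $T$.

For any three pairings $\pi,\pi_1,\pi_2$ of $2\ell$ points, the loop counts satisfy the standard inequality $\#(\pi\vee\pi_1)+\#(\pi\vee\pi_2)\le\ell+\#(\pi_1\vee\pi_2)$. Taking $\pi_1$ within factors and $\pi_2$ cyclically between factors gives $a+b\le\ell$. If $b\ge1$, the remaining word is shorter than $w$. If $b=0$, the term is $O(1/q)$ unless $a=\ell$. That happens only when each factor is paired with itself, which contributes $w(T)$. Thus, in spectral norm,
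\[
\E[w(\Omega)\mid Y]=w(T)+\sum_{w'}\gamma_{w'}(T)\,w'(T)+O(1/q).
\]
The sum is over finitely many shorter words. Each $\gamma_{w'}$ is a polynomial in normalized traces of words, with bounded coefficients.

These normalized traces are bounded and have vanishing variance. To see this, generate $\Omega_r$ and $\tilde S_r$ from standard Gaussian matrices. By \eqref{eq:ds}, outside an event of exponentially small probability, these matrices have norm $O(\sqrt q)$ and the $\Omega_r$ are bounded below. On that set each normalized trace is $O(1/q)$-Lipschitz in the Gaussian entries. Lipschitz extension and the Gaussian Poincar\'e inequality give the claim.

We may therefore replace $\gamma_{w'}(T)$ by its mean when pairing with $\Gamma/q$, at a cost of $o(1)$. By \eqref{eq:word} and the induction hypothesis, $q^{-1}\E\tr\{\Gamma w(T)\}\to0$.

\emph{Conclusion.} On $\mathcal G$, the spectra of the $T_r$ lie in a fixed compact subset of $(0,\infty)$, and $S_r=(L+1)T_r^{-1}-L\Xi_r^0$. Apply the Weierstrass theorem to $x\mapsto x_-$ and to $x\mapsto1/x$. It follows that, uniformly on $\mathcal G$, the matrix $\hG_-$ is approximated arbitrarily well in spectral norm by fixed linear combinations of words in $T$. Each such combination is also bounded off $\mathcal G$. Hence
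\[
q^{-1}\E\big[\tr(\Gamma\hG_-)\,1_{\mathcal G}\big]\to0 .
\]
But $\tr(\Gamma\hG_-)=\tr(H\hG_-)+\|\hG_-\|_F^2\ge\|\hG_-\|_F^2$, which contradicts \eqref{eq:neg}. \qed

\end{document}
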